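# Prediction regions of nearly minimal Wills volume using kernel depth measures in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, the smallest region with a given probability is a level set of the density. An infinite-dimensional Hilbert space has no Lebesgue measure, and kernel depths are used there in place of densities. We justify this substitution for the geometric mean of the Gaussian kernel depths over all bandwidths below a resolution $h$. Size is measured by the Wills functional $W_h$, a dimension-free extension of volume. For every distribution on a separable Hilbert space, the depth region $C$ of level $1-\alpha$ satisfies $W_h(C)\le \delta^{-1}W_h(4A)$ for every Borel set $A$ of probability at least $1-\alpha+\delta$. The proof rests on a majorizing measure theorem for the Wills functional whose only loss is the dilation by 4. That theorem also determines the $j$th root of each nonzero intrinsic volume $V_j$ of a compact convex set of finite Gaussian width, within a factor $4e$. Finally, we give a conformal regression algorithm with distribution-free marginal coverage and a volume certificate. If the conditional law is estimated accurately up to a prescribed set of perturbations, the algorithm satisfies a similar oracle inequality with dilation 5. This condition holds asymptotically for Euclidean predictors and responses that are probability distributions on a bounded interval.

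## 1. Introduction

Depth measures order complex observations from central to outlying, and their level sets are natural tolerance regions [20]. For functional data, a standard choice is the $h$-depth [5], which is a kernel mean embedding [32]. Lei, Rinaldo and Wasserman [18] used such pseudo-densities as conformal scores. Matabuena, Ghosal, Mozharovskyi, Madrid Padilla and Onnela [22, 23] developed a conditional version for regression in separable Hilbert spaces. They name small hypervolume, subject to coverage, as the aim of a tolerance region. Their guarantees concern coverage and convergence to a population depth region. This leaves open whether that region is small.

In $\mathbb R^d$ the corresponding question is answered by the Neyman–Pearson lemma. Conformal density level sets approach the smallest region under regularity conditions on the density [19, 26]. Without such conditions, Gao, Shan, Srinivas and Vijayaraghavan [12, 13] compete with restricted families, such as unions of intervals or balls. They also show that unrestricted volume optimality is impossible in finite samples. In infinite dimensions the difficulty starts earlier: there is in general no density [7], so the question is open even when the distribution is known.

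Convex geometry supplies a replacement for volume. The Wills functional [14, 30] does not depend on the ambient dimension. It recovers Lebesgue measure at fine resolutions and the Gaussian width at coarse ones. The Gaussian width is characterized, up to a universal factor, by the majorizing measure theorem of Fernique and Talagrand [11, 28]. Information-theoretic proofs have been given by Liu [21] and Zadik [33], and integral decompositions of the width by Pathak and Zhivotovskiy [34].

The closest earlier result is due to Mourtada [25], who determined the *logarithm* of the Wills functional up to a universal factor. Such an estimate determines a volume only up to a power. A comparison of volumes needs the factor in front of the logarithm to be one.

We prove an estimate of this stronger kind. The quantity that appears in it is a geometric mean of Gaussian kernel depths, and it plays the role of a density with respect to the Wills functional.

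### 1.1 Motivating application: distributions of physical activity

In [22], each response is the distribution of one person's accelerometer readings. Under the 2-Wasserstein distance, distributions on $[0,R]$ are isometric to their quantile functions in $L^2(0,1)$. A reference region is used to flag unusual activity, so it should contain few atypical profiles. Our results compare the depth region with all measurable regions of slightly larger probability, for an arbitrary law of these responses (Section 3.2).

### 1.2 Notation and problem definition

Let $\mathcal Y\neq\{0\}$ be a separable real Hilbert space, and let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a measurable space. We write $P$ for the law of $Y$ and $P_x$ for its conditional law given $X=x$. All measures on $\mathcal Y$ are Borel measures.

For $s>0$ and a probability measure $Q$, the Gaussian kernel and its depth are
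$$
k_s(y,z)=\exp\Big(-\frac{\|y-z\|^2}{2s^2}\Big),\qquad D_s(y;Q)=\int k_s(y,z)\,Q(dz).
$$
In a subspace of dimension $d$, identified with $\mathbb R^d$, $Z$ is a standard Gaussian vector and $\varphi_s$ is the density of $sZ$. The Gaussian width of a nonempty set is
$$
w(A)=\sup_{F\subset A\text{ finite}}\mathbb E\max_{y\in F}\langle Z,y\rangle .
$$
We put $cA=\{cy:y\in A\}$ and $1/0=\infty$. Expectations of quantities that might not be measurable are outer expectations.

Throughout, $0<\delta\le\alpha<1$. The problem is to construct a region of probability at least $1-\alpha$ whose size is comparable to that of every Borel set of probability at least $1-\alpha+\delta$.

### 1.3 Summary of contributions

1. We define the geometric kernel depth and prove that, for every distribution, it satisfies two inequalities that a density satisfies with respect to volume. One of them involves a dilation by 4 (Theorem 1).
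2. Its level sets have minimal Wills volume among all Borel sets, up to that dilation, the slack $\delta$ and a factor $1/\delta$ (Theorem 2). No density, moment or shape assumption is made.
3. We obtain a majorizing measure theorem for the Wills functional and for intrinsic volumes (Corollary 3). It yields comparisons of intrinsic volumes for log-concave laws, and of Gaussian widths for laws with bounded support (Corollary 4).
4. We give a marginally valid conformal algorithm, with a finite-sample oracle inequality under an accuracy condition on the estimated law (Theorem 5).
   - Without predictors, a training sample of order $N/\delta$ suffices, where $N$ is a covering number of the competing set. This order is necessary in the worst case (Corollary 6 and Proposition 7).
   - With Euclidean predictors, the accuracy condition holds asymptotically if the responses lie in a known compact set of small local Gaussian width (Corollary 8).

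## 2. Uncertainty quantification with volume guarantees

### 2.1 Tolerance regions and the Wills volume

**Definition 1.** Let $h>0$. For a nonempty finite set $F$ in a $d$-dimensional subspace of $\mathcal Y$, put
$$
W_h(F)=\int_{\mathbb R^d}\max_{y\in F}\varphi_h(v-y)\,dv
=\mathbb E\max_{y\in F}\exp\Big(\frac{\langle Z,y\rangle}{h}-\frac{\|y\|^2}{2h^2}\Big).
$$
The *Wills volume of $A\subset\mathcal Y$ at resolution $h$* is $W_h(A)=\sup_{F\subset A\text{ finite}}W_h(F)$, with $W_h(\emptyset)=0$.

The second expression shows that the choice of subspace is irrelevant. The functional is monotone and invariant under isometries, and $W_h(cA)=W_{h/c}(A)$. A set of $N$ points has volume at most $N$. For nonempty $A\subset\mathbb R^d$,
$$
(2\pi h^2)^{d/2}\,W_h(A)=\int_{\mathbb R^d}\exp\Big(-\frac{\operatorname{dist}(v,A)^2}{2h^2}\Big)dv. \tag{1}
$$
For compact $A$, the right side decreases to the Lebesgue measure of $A$ as $h\downarrow0$.

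We use two classical facts. First, for nonempty convex $A$, Hadwiger's formula [14] states that
$$
W_h(A)=\sum_{j\ge0}\frac{V_j(A)}{(2\pi h^2)^{j/2}}. \tag{2}
$$
Here $V_j$ is the $j$th intrinsic volume, defined in infinite dimensions as the supremum over polytopes in $A$. When $w(A)<\infty$, the sequence $j!\,V_j(A)$ is finite and log-concave, without internal zeros [3, 24]. Second, for every nonempty $A$, the McMullen–Vitale inequality [24, 30] states that
$$
\log W_h(A)\le w(A)/h. \tag{3}
$$

### 2.2 Kernel mean embeddings and the geometric kernel depth

A single bandwidth does not give regions of finite volume in infinite dimensions. Since $D_s(\cdot;P)$ is continuous, each of its level sets below the supremum contains a ball, and a ball has infinite Wills volume. We therefore combine bandwidths.

**Definition 2.** The *geometric kernel depth* of $y$ with respect to $Q$ at resolution $h$ is
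$$
G_h(y;Q)=\exp\Big(\frac1h\int_0^h\log D_s(y;Q)\,ds\Big)\in[0,1].
$$

By Fatou's lemma, $G_h$ is upper semicontinuous in $y$, and also in $Q$ for weak convergence.

A density $p$ on $\mathbb R^d$ satisfies $\operatorname{vol}\{p\ge t\}\le1/t$ and $\int_A p^{-1}dP\le\operatorname{vol}(A)$. Our main result is the analogue of these two facts.

**Theorem 1** (The depth acts as a density). *For every probability measure $P$ on $\mathcal Y$, all $h,t>0$ and every Borel set $A$,*
$$
W_h\big(\{y:G_h(y;P)\ge t\}\big)\le\frac1t, \tag{4}
$$
$$
\int_A\frac{P(dy)}{G_h(y;P)}\le W_h(4A). \tag{5}
$$

*Proof.* See Appendix A.2.

**Remark.** Suppose that $P$ has a bounded density $p$ on $\mathbb R^d$ that is positive and continuous at $y$. Then $D_s(y;P)=(2\pi s^2)^{d/2}(p*\varphi_s)(y)$, so
$$
G_h(y;P)\sim(2\pi h^2/e^2)^{d/2}\,p(y)\qquad(h\downarrow0).
$$
Thus the depth recovers the ordering by density. Taking $P$ uniform on a ball $A$, and using (1) and Fatou's lemma, shows that the constant 4 in (5) cannot be replaced by a number smaller than $e$.

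### 2.3 Size of the depth regions

Define
$$
q_h^\alpha=\max\{t\in[0,1]:P(G_h(Y;P)\ge t)\ge1-\alpha\},\qquad C_h^\alpha=\{y:G_h(y;P)\ge q_h^\alpha\}.
$$
The region $C_h^\alpha$ is closed and has probability at least $1-\alpha$.

**Theorem 2** (Comparison with all Borel sets). *For every $P$, every $h>0$ and every Borel set $A$ with $P(A)\ge1-\alpha+\delta$,*
$$
W_h(C_h^\alpha)\le\frac1{q_h^\alpha}\le\frac{W_h(4A)}{\delta}.
$$

*Proof.* The first inequality is (4). For the second, assume $W_h(4A)<\infty$ and put $t=\delta/W_h(4A)$. By (5), $P(A\cap\{G_h<t\})\le tW_h(4A)=\delta$. Hence $P(G_h\ge t)\ge1-\alpha$, and so $q_h^\alpha\ge t$. ∎

**Remark.** Applied to $P_x$, the theorem gives a population region with conditional coverage at least $1-\alpha$ and the same size guarantee at every $x$. No regression model is required.

The two inequalities also have a purely geometric form.

**Corollary 3** (Majorizing measures for volume). *For every nonempty compact $A\subset\mathcal Y$ and every $h>0$,*
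$$
W_h(A)\le\min_{Q}\,\sup_{y\in A}\frac1{G_h(y;Q)}\le W_h(4A), \tag{6}
$$
*where $Q$ ranges over probability measures on $A$. If moreover $A$ is convex, $w(A)<\infty$, $j\ge1$ and $V_j(A)>0$, then*
$$
V_j(A)\le\inf_{h>0}\,\min_Q\,\sup_{y\in A}\frac{(2\pi h^2)^{j/2}}{G_h(y;Q)}\le e\sqrt j\,4^j\,V_j(A). \tag{7}
$$

After taking $j$th roots, the two ends of (7) differ by a factor of at most $4e$. Since $V_1=\sqrt{2\pi}\,w$, the case $j=1$ is a kernel form of the Fernique–Talagrand theorem. To our knowledge, (6) and the uniformity in $j$ in (7) are new.

**Corollary 4** (Other measures of size). *Let $A$ be a Borel set with $P(A)\ge1-\alpha+\delta$ and $w(A)<\infty$.*

*(a) Suppose that $P$ is log-concave, $A$ is convex, $j\ge1$ and $V_j(A)>0$. Then every $C_h^\alpha$ is convex, and*
$$
\inf_{h>0}V_j(C_h^\alpha)^{1/j}\le4\big(e\sqrt j/\delta\big)^{1/j}\,V_j(A)^{1/j}.
$$

*(b) Suppose that the support of $P$ has diameter at most $R$. Put $O(y)=-\int_0^\infty\log D_s(y;P)\,ds$, and let $q$ be the smallest $(1-\alpha)$-quantile of $O(Y)$. Then*
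$$
w(\{O\le q\})\le4\,w(A)+R\sqrt{2\log(1/\delta)}.
$$

*Proof of Corollaries 3 and 4.* See Appendix A.3.

### 2.4 Conformal algorithm with non-asymptotic guarantees

The depth of an empirical measure vanishes outside the sample, so an estimated law has to be smoothed. Fix a Borel set $\Delta\subset\mathcal Y$ of tolerated perturbations, a probability measure $\Gamma$ and a finite $\kappa\ge1$ such that
$$
G_{3h/5}(u;\Gamma)\ge1/\kappa\qquad\text{for all }u\in\Delta. \tag{8}
$$
There are two general choices.

- If $\Delta$ is compact with $w(\Delta)<\infty$, then (6) and (3) provide a measure $\Gamma$ with $\kappa=\exp(20w(\Delta)/(3h))$.
- Suppose that $\Delta=\{u:\sum_ju_j^2/\tau_j\le r^2\}$ in an orthonormal basis, with $\tau_j>0$ and $\sum_j\tau_j=1$. Then the centered Gaussian law with independent coordinates of variances $r^2\tau_j^2$ works, with $\kappa=e^{4r/h}$. This follows from (10) below.

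#### 2.4.1 General formulation

**Algorithm 1** (Conformal geometric depth region).

*Input:* an i.i.d. sample from the law of $(X,Y)$, a resolution $h$, a smoothing law $\Gamma$ and a rank $\ell$.

1. Divide the sample into a training part of size $n_1$ and a calibration part of size $n_2\ge\ell\ge1$.
2. From the training part, construct a probability kernel $x\mapsto\widehat P_x$ that estimates $P_x$.
3. Define $\widehat G(x,y)=G_h(y;\widehat P_x*\Gamma)$.
4. Let $\widehat q$ be the $\ell$th smallest value of $\widehat G(X_i,Y_i)$ in the calibration part.

*Output:* $\widehat C(x)=\{y:\widehat G(x,y)\ge\widehat q\}$.

When $\Gamma$ is Gaussian and $\widehat P_x$ is discrete, each $D_s$ is a finite sum of Gaussian kernels. The score then requires one numerical integral over $s$.

To measure the accuracy of step 2, let $P'$ be a measure of mass at most one and let $Q$ be a probability measure. Call a measure $\Pi$ on $\mathcal Y^2$ *admissible* if:

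- it is concentrated on $\{(y,y'):y-y'\in\Delta\}$;
- its first marginal is at most $P'$;
- its second marginal is at most $2Q$.

The unmatched mass is
$$
\operatorname{err}(P',Q)=\inf_{\Pi\text{ admissible}}\big\{P'(\mathcal Y)-\Pi(\mathcal Y^2)\big\}.
$$
We write $P|_A$ for the unnormalized restriction of $P$ to $A$. Restricting $\Pi$ shows that $\operatorname{err}(P|_A,Q)\le\operatorname{err}(P,Q)$.

**Theorem 5** (Finite-sample validity and size). *Condition on the training part.*

*(a) For every joint law and every estimator, the content $\mathbb P(Y\in\widehat C(X)\mid\text{sample})$ is stochastically at least $\operatorname{Beta}(n_2+1-\ell,\ell)$. In particular, the marginal coverage is at least $1-\ell/(n_2+1)$. Moreover, $W_h(\widehat C(x))\le1/\widehat q$ for every $x$.*

*(b) Assume (8) and $\ell\ge(\alpha-\delta/4)n_2$. Let $A(x)$ be a jointly measurable region with $\mathbb P(Y\in A(X))\ge1-\alpha+\delta$, and suppose that*
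$$
\mathbb E\operatorname{err}\big(P_X|_{A(X)},\widehat P_X\big)\le\delta/4. \tag{9}
$$
*Then, with probability at least $1-e^{-n_2\delta^2/8}$,*
$$
\sup_xW_h(\widehat C(x))\le\frac{8\kappa}{\delta}\,\mathbb E\,W_h(5A(X)).
$$

Here $P_X$ and $\widehat P_X$ denote the conditional laws evaluated at $X$.

*Proof.* See Appendix A.4.

#### 2.4.2 Unconditional case

**Corollary 6** (Tolerance regions). *Suppose that there is no predictor, that $\widehat P$ is the empirical measure of the training part, and that (8) holds. Take $\ell=\lceil(\alpha-\delta/4)n_2\rceil$. Let $P(A)\ge1-\alpha+\delta$, and suppose that $A$ has a partition into $N$ Borel cells $B$ with $B-B\subset\Delta$. Then, with probability at least $1-2^Ne^{-n_1\delta/32}-2e^{-n_2\delta^2/8}$,*
$$
P(\widehat C)\ge1-\alpha\qquad\text{and}\qquad W_h(\widehat C)\le\frac{8\kappa}{\delta}\,W_h(5A).
$$

The algorithm does not use $A$ or its partition. The number $N$ can be exponential in the intrinsic dimension of $A$. The next result, in the spirit of the impossibility theorem of [12], shows that the order $N/\delta$ cannot be reduced in general.

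**Proposition 7** (Necessary sample size). *Let $\mathcal Y=\mathbb R$, $\delta\le\min(\alpha,1-\alpha)$ and $n\le N/(32\delta)$. Suppose that a region $\widetilde C$ computed from $n$ observations satisfies $\mathbb P(P(\widetilde C)\ge1-\alpha)\ge3/4$ for every $P$. Then, for every finite $M$, some law $P$ gives mass at least $1-\alpha+\delta$ to a set of at most $N+1$ points, and yet $\mathbb P(W_h(\widetilde C)>M)\ge1/4$.*

#### 2.4.3 Regression case

**Corollary 8** (Model-free regression). *Let $\mathcal X=\mathbb R^p$ and let $Y$ take values in a known compact set $K$. Suppose that, for some $\rho>0$, the set*
$$
\Delta_\rho=\{y-y':y,y'\in K,\ \|y-y'\|\le\rho\}
$$
*has $w(\Delta_\rho)\le h/10$. Choose $\Gamma$ satisfying (8) with $\Delta=\Delta_\rho$ and $\kappa=2$, which is possible. Let $\widehat P_x$ be the $k$-nearest-neighbor empirical law, with ties shared equally, and take $\ell=\lfloor\alpha(n_2+1)\rfloor\ge1$.*

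*For every joint law on $\mathbb R^p\times K$, the marginal coverage is at least $1-\alpha$. If $k,n_2\to\infty$ and $k/n_1\to0$, then for every jointly measurable $A(x)$ with marginal coverage at least $1-\alpha+\delta$,*
$$
\mathbb P\Big(\sup_xW_h(\widehat C(x))\le\frac{16}{\delta}\,\mathbb E\,W_h(5A(X))\Big)\longrightarrow1 .
$$

*Proof of Corollary 6, Proposition 7 and Corollary 8.* See Appendix A.5.

## 3. Examples

### 3.1 Gaussian functional responses

In the location–scale model of [22], the conditional law is Gaussian. Fix $x$ and write $P_x=N(m,\Sigma)$, where $\Sigma$ has positive eigenvalues $\lambda_j$. Let $y_j$ be the coordinates of $y-m$ in the eigenbasis. Gaussian integration gives
$$
-\log D_s(y;P_x)=\frac12\sum_j\Big[\log\Big(1+\frac{\lambda_j}{s^2}\Big)+\frac{y_j^2}{\lambda_j+s^2}\Big].
$$
Therefore, with $a_j=\arctan(h/\sqrt{\lambda_j})/(h\sqrt{\lambda_j})$,
$$
-\log G_h(y;P_x)=\sum_j\Big[\frac12\log\Big(1+\frac{\lambda_j}{h^2}\Big)+\lambda_ja_j+\frac12a_jy_j^2\Big]
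\le\frac{\pi}{2h}\sum_j\sqrt{\lambda_j}+\frac{\pi}{4h}\sum_j\frac{y_j^2}{\sqrt{\lambda_j}}. \tag{10}
$$
The inequality follows by extending the integral over $s$ to $(0,\infty)$.

If $\sum_j\sqrt{\lambda_j}<\infty$, the depth region is an ellipsoid $\{\sum_ja_jy_j^2\le c\}$ of finite volume. Its weights behave like the Mahalanobis weights $1/\lambda_j$ when $\lambda_j\gg h^2$. When $\lambda_j\ll h^2$, they are nearly proportional to $1/\sqrt{\lambda_j}$, a choice that appears in the confidence ellipsoids of Choi and Reimherr [4]. Theorem 2 compares this ellipsoid with all Borel sets.

If $\sum_j\sqrt{\lambda_j}=\infty$, as for Brownian motion, then $G_h\equiv0$. By (5), every set of positive probability has infinite volume at every resolution. Theorem 2 is then informative only for finite-dimensional discretizations, where it holds with the same constants.

### 3.2 Probability distributions as responses

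Let $K\subset L^2(0,1)$ be the compact set of nondecreasing functions with values in $[0,R]$. Its metric entropy at radius $\varepsilon$ is $O(R/\varepsilon)$ [29, Theorem 2.7.5]. Dudley's entropy bound [9] gives $w(K)=O(R)$ and $w(\Delta_\rho)=O(\sqrt{R\rho})$.

By (3) and Theorem 2, every law on $K$ therefore has depth regions of finite volume. Corollary 8 applies with $\rho$ of order $h^2/R$. It covers the regression of activity distributions on age, sex and body mass index from i.i.d. data, without homoscedasticity or smoothness assumptions.

## 4. Discussion

The geometric mean of Gaussian kernel embeddings over bandwidths serves as a density on a Hilbert space. Its level sets are nearly smallest in the sense of Theorem 2, and the reciprocal of the conformal threshold bounds the volume of the reported region.

The results have limits. In $\mathbb R^d$, a dilation by 4 can cost a factor $4^d$ in volume, so the guarantee concerns the linear scale of a region. Algorithm 1 guarantees marginal coverage only, and it requires an estimator with nonnegative weights. For a general set $\Delta$, the smoothing law comes from an existence argument. The best constant in (5) lies between $e$ and 4, and we have not determined it.

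## Appendix A. Proofs

### A.1 Inequalities for a Gaussian channel

Let $\nu$ be a probability measure on a finite set $F\subset\mathbb R^d$, and let $Y\sim\nu$ be independent of $Z$. Write $\rho_s$ for the law of $Y+sZ$, and also for its density when $s>0$. Let $H$ denote differential entropy and $d_2$ the quadratic Wasserstein distance. Put
$$
I(s)=H(\rho_s)-H(\varphi_s)=\mathbb E\log\frac{\varphi_s(sZ)}{\rho_s(Y+sZ)},\qquad\bar I(h)=\frac1h\int_0^hI(s)\,ds.
$$
Since $I(s)$ is the mutual information between $Y$ and $Y+sZ$, it is nonincreasing and lies in $[0,\log|F|]$.

We use the evolution variational inequality for the heat flow ([1, Chapter 11], [6]). If $\mu$ and $\eta$ are probability measures on $\mathbb R^d$ with finite second moments, $\eta$ has finite entropy and $\tau>0$, then
$$
d_2^2(\mu*\varphi_\tau,\eta)-d_2^2(\mu,\eta)\le\tau^2\big(H(\mu*\varphi_\tau)-H(\eta)\big). \tag{11}
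$$
In part (a) below, we rescale $\eta$ at each step so that all terms involving $d$ cancel. Part (b) uses the heat flow coupling of Otto and Villani [27].

**Lemma A.1.**

*(a) Let $V$ be coupled arbitrarily with $Y$. Suppose that its law $\eta$ has finite second moment and finite entropy. Then*
$$
H(\eta)+\mathbb E\log\varphi_h(V-Y)\le\bar I(h).
$$

*(b) $\bar I(2h)\le\log W_h(F)$.*

*Proof.* For $V$ as in (a), put $c=H(\eta)-H(\varphi_h)$. Then
$$
H(\eta)+\mathbb E\log\varphi_h(V-Y)=c+\frac d2-\frac{\mathbb E\|V-Y\|^2}{2h^2}. \tag{12}
$$

(a) Let $M(s)$ be the maximal expected inner product over couplings of $\rho_s$ and $\eta$. For $a>0$, the law $\eta_a$ of $aV$ satisfies
$$
d_2^2(\rho_s,\eta_a)=\mathbb E\|Y\|^2+s^2d+a^2\,\mathbb E\|V\|^2-2aM(s). \tag{13}
$$
For $0\le s<u$, apply (11) with $\mu=\rho_s$, $\tau^2=u^2-s^2$ and target $\eta_{u/h}$. Since $H(\eta_{u/h})=c+H(\varphi_u)$, we get
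$$
(u^2-s^2)d-\frac{2u}{h}\big(M(u)-M(s)\big)\le(u^2-s^2)\big(I(u)-c\big).
$$
Equivalently,
$$
M(u)-M(s)\ge h\,\frac{u^2-s^2}{2u}\,\big(d+c-I(u)\big).
$$
Take $s=(i-1)h/n$ and $u=ih/n$, for which $(u^2-s^2)/(2u)=(h/n)(1-1/(2i))$. Sum over $i=1,\dots,n$ and let $n\to\infty$. As $I$ is bounded and monotone,
$$
M(h)-M(0)\ge h^2\big(d+c-\bar I(h)\big).
$$
Now (13) with $a=1$ yields
$$
\mathbb E\|V-Y\|^2\ge d_2^2(\rho_0,\eta)=d_2^2(\rho_h,\eta)-h^2d+2\big(M(h)-M(0)\big)\ge h^2\big(d+2c-2\bar I(h)\big).
$$
Substitution in (12) proves (a).

(b) The heat equation reads $\partial_s\rho_s+\operatorname{div}(\rho_sb_s)=0$, where
$$
b_s(v)=-s\nabla\log\rho_s(v)=\frac{v-\mathbb E[Y\mid Y+sZ=v]}{s}.
$$
Fix $0<a<h$. Because $F$ is finite, $b_s$ is smooth and Lipschitz, uniformly in $s\in[a,h]$. Its flow therefore carries $\rho_a$ to $\rho_s$.

De Bruijn's identity, $\frac{d}{ds}H(\rho_s)=s\int\|\nabla\log\rho_s\|^2\rho_s$, gives $\int\|b_s\|^2\rho_s=d+sI'(s)$. By Cauchy–Schwarz along the flow,
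$$
d_2^2(\rho_a,\rho_h)\le h\int_a^h\big(d+sI'(s)\big)\,ds.
$$
Integrate by parts and let $a\downarrow0$. Since $I$ is bounded,
$$
d_2^2(\nu,\rho_h)\le h^2\big(d+I(h)-\bar I(h)\big).
$$
Couple $V\sim\rho_h$ optimally with $Y$, and put $f(v)=\max_{y\in F}\varphi_h(v-y)$. Jensen's inequality and (12) give
$$
\log W_h(F)\ge\mathbb E\log\frac{f(V)}{\rho_h(V)}\ge H(\rho_h)+\mathbb E\log\varphi_h(V-Y)\ge\frac{I(h)+\bar I(h)}2 .
$$
The last expression is at least $\bar I(2h)$ because $I$ is nonincreasing. ∎

The next lemma connects $I$ with kernel depths. Apart from the weights $g_j$, these are the mixture bounds of Haussler and Opper [15] and of Kolchinsky and Tracey [17].

**Lemma A.2.** *Regard $\mathbb R^d$ as a subspace of $\mathcal Y$.*

*(a) For every probability measure $Q$ on $\mathcal Y$, $\ I(s)\le\mathbb E[-\log D_s(Y;Q)]$.*

*(b) If $\nu$ is the empirical measure of $y_1,\dots,y_n$, and $g_1,\dots,g_n$ are real numbers, then*
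$$
-\frac1n\sum_i\log\Big(\frac1n\sum_jk_{2s}(y_i,y_j)e^{-g_j}\Big)\le I(s)+\frac1n\sum_jg_j .
$$

*Proof.* (a) Projecting $Q$ orthogonally onto $\mathbb R^d$ does not decrease $D_s(y;Q)$ for $y\in F$. We may thus assume that $Q$ is carried by $\mathbb R^d$. Nonnegativity of relative entropy gives
$$
I(s)\le\mathbb E\log\frac{\varphi_s(sZ)}{(Q*\varphi_s)(Y+sZ)}
=-\mathbb E\log\int e^{\langle Z,z-Y\rangle/s}\,k_s(Y,z)\,Q(dz).
$$
The logarithm of the integral is a finite convex function of $Z$. Apply Jensen's inequality conditionally on $Y$.

(b) Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $Z$, and let $V=y_J+sZ$. Define
$$
a_j(v)=\varphi_s(v-y_j)^{1/2},\qquad b(v)=\frac1n\sum_je^{-g_j}a_j(v),\qquad f_i=\int a_ib=\frac1n\sum_jk_{2s}(y_i,y_j)e^{-g_j}.
$$
The pair $(J,V)$ has density $a_j(v)^2/n$. Hence both
$$
R_1=\frac{\rho_s(V)e^{-g_J}}{a_J(V)\,b(V)}\qquad\text{and}\qquad R_2=\frac{b(V)}{a_J(V)\,f_J}
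$$
have mean one. Their logarithms grow at most quadratically in $V$, so they are integrable. By Jensen's inequality,
$$
0\ge\mathbb E\log(R_1R_2)=-I(s)-\mathbb Eg_J-\mathbb E\log f_J .\qquad∎
$$

**Lemma A.3.** *Let $Y$ be any random element with values in a set $A\subset\mathcal Y$. Let $(g_s)_{s>0}$ be a jointly measurable family of $[0,\infty)$-valued random variables on the same probability space. Put $\Psi_s(y)=\mathbb E[k_s(y,Y)e^{-g_s}]$. Then*
$$
\frac1h\int_0^h\mathbb E[-\log\Psi_s(Y)]\,ds\le\log W_h(4A)+\frac1h\int_0^h\mathbb Eg_s\,ds .
$$
*In particular, if $Y$ has law $\nu$, then*
$$
\mathbb E[-\log G_h(Y;\nu)]\le\log W_h(4A). \tag{14}
$$

*Proof.* Take independent copies $(Y_j,(g_s^j)_s)$, and let $I_n$ be the function $I$ for the empirical measure of $Y_1,\dots,Y_n$. By Lemma A.1(b),
$$
\frac1h\int_0^hI_n(s/2)\,ds=\bar I_n(h/2)\le\log W_{h/4}(A)=\log W_h(4A).
$$
Apply Lemma A.2(b) at noise level $s/2$ with weights $g_s^j$. Average over $s\in(0,h)$ and take expectations. By exchangeability,
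$$
\frac1h\int_0^h\mathbb E\Big[-\log\Big(\frac1n\sum_{j\le n}k_s(Y_1,Y_j)e^{-g_s^j}\Big)\Big]ds\le\log W_h(4A)+\frac1h\int_0^h\mathbb Eg_s\,ds .
$$
The random variable on the left is nonnegative. For each $s$, it converges almost surely to $-\log\Psi_s(Y_1)$, by the strong law applied conditionally on the first copy. Fatou's lemma finishes the proof. ∎

### A.2 Proof of Theorem 1

*Inequality (4).* Let $F$ be a nonempty finite subset of $\{G_h(\cdot;P)\ge t\}$, contained in a subspace $\mathbb R^d$. Let $V$ have the density
$$
\eta(v)=\max_{y\in F}\varphi_h(v-y)\big/W_h(F).
$$
It has finite entropy and finite second moment. Let $Y$ be a point of $F$ nearest to $V$, with ties broken by a fixed order, and let $\nu$ be its law. Then $\varphi_h(V-Y)=W_h(F)\,\eta(V)$. Lemmas A.1(a) and A.2(a) give
$$
\log W_h(F)=H(\eta)+\mathbb E\log\varphi_h(V-Y)\le\bar I(h)\le\mathbb E[-\log G_h(Y;P)]\le\log(1/t).
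$$
Take the supremum over $F$.

*Inequality (5).* Assume $P(A)>0$. For $L\ge1$, put $f=\min\{1/G_h(\cdot;P),L\}$ and $c=\int_Af\,dP$. Apply Lemma A.3 to $Y$ with law $c^{-1}f\mathbf 1_A\,dP$, and to $g_s=\log f(Y)\ge0$. Here
$$
\Psi_s(y)=c^{-1}\int_Ak_s(y,z)\,P(dz)\le D_s(y;P)/c .
$$
Consequently,
$$
\log c+\mathbb E[-\log G_h(Y;P)]\le\log W_h(4A)+\mathbb E\log f(Y).
$$
The function $\log f$ is bounded and at most $-\log G_h$, so $c\le W_h(4A)$. Let $L\to\infty$. ∎

### A.3 Proofs of Corollaries 3 and 4

*Inequality (6).* The lower bound follows from (4). The minimum is attained because the probability measures on $A$ form a weakly compact set, on which the objective is lower semicontinuous.

For the upper bound, assume $W_h(4A)<\infty$. Fix a nonempty finite set $F\subset A$ and $\theta\in(0,1)$. Consider the measures
$$
Q_\nu=(1-\theta)\nu+\theta\operatorname{Unif}(F),
$$
where $\nu$ is a probability measure on $F$. They form a compact convex set. On this set, each map $Q\mapsto-\log G_h(y;Q)$ with $y\in F$ is finite, continuous and convex. The minimax theorem and (14) give
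$$
\min_Q\max_{y\in F}\big[-\log G_h(y;Q)\big]\le\sup_\nu\int-\log G_h(y;Q_\nu)\,\nu(dy)\le\log\frac{W_h(4A)}{1-\theta}.
$$
Thus the weakly closed sets $\{Q:G_h(y;Q)\ge(1-\theta)/W_h(4A)\}$, indexed by $y\in A$ and $\theta\in(0,1)$, have the finite intersection property. Any measure in their intersection proves (6).

*Inequality (7).* Let $A$ be convex with $w(A)<\infty$ and $V_j=V_j(A)>0$. Put $a=jV_j/V_{j-1}$. Log-concavity gives $i!\,V_i\le j!\,V_j\,a^{i-j}$ for all $i\ge0$. Choose $h$ with $(2\pi h^2)^{1/2}=a/j$. By (2),
$$
(2\pi h^2)^{j/2}W_h(A)\le\frac{j!\,e^j}{j^j}V_j\le e\sqrt j\,V_j .
$$
Applied to $4A$, this gives
$$
\inf_{h>0}\,(2\pi h^2)^{j/2}W_h(4A)\le e\sqrt j\,4^j\,V_j(A). \tag{15}
$$
Formula (2) also gives $V_j(B)\le(2\pi h^2)^{j/2}W_h(B)$ for every convex set $B$ and every $h$. Together with (6), these two bounds prove (7).

*Corollary 4(a).* Log-concavity of $P$ means that its finite-dimensional projections are log-concave [2]. Let $\pi_n$ be finite-rank orthogonal projections increasing to the identity. Each function $y\mapsto\int k_s(\pi_ny,\pi_nz)\,P(dz)$ is log-concave by Prékopa's theorem. Hence so are their limit $D_s$ and the geometric mean $G_h$. Thus $C_h^\alpha$ is convex. Combine (2), Theorem 2 and (15).

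*Corollary 4(b).* For every $h$, $\{O\le q\}\subset\{G_h\ge e^{-q/h}\}$. For a finite subset $F$ of $\{O\le q\}$, Jensen's inequality and (4) give
$$
w(F)-\max_{y\in F}\frac{\|y\|^2}{2h}\le h\log W_h(F)\le q.
$$
Letting $h\to\infty$ shows that $w(\{O\le q\})\le q$.

Put $t=4w(A)+R\sqrt{2\log(1/\delta)}$ and $B=A\cap\operatorname{supp}P\cap\{O>t\}$. Suppose that $P(B)\ge\delta$, and let $\nu=P(\cdot\mid B)$. For $y\in B$, we have both $D_s(y;P)\ge\delta D_s(y;\nu)$ and $D_s(y;P)\ge e^{-R^2/(2s^2)}$. Hence
$$
-\log D_s(y;P)\le-\log D_s(y;\nu)+\min\Big\{\log\frac1\delta,\frac{R^2}{2s^2}\Big\}.
$$
Integrate over $s\in(0,\infty)$ and $y\sim\nu$. By (14) and (3), the first term on the right contributes at most $4w(A)$. The second contributes $R\sqrt{2\log(1/\delta)}$. Thus $\int O\,d\nu\le t$, which contradicts $O>t$ on $B$. Therefore $P(B)<\delta$, so $P(O\le t)\ge1-\alpha$ and $q\le t$. ∎

### A.4 Proof of Theorem 5

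**Lemma A.4.** *Assume (8). For all probability measures $P$ and $Q$, every Borel set $A$ and every $t>0$,*
$$
P\big(A\cap\{G_h(\cdot;Q*\Gamma)<t\}\big)\le\operatorname{err}(P|_A,Q)+2\kappa t\,W_h(5A).
$$

*Proof.* Denote the set on the left by $B$. Let $\Pi$ be admissible for $(P|_A,Q)$, and put $p=\Pi(B\times\mathcal Y)$. Then
$$
P(B)\le p+P(A)-\Pi(\mathcal Y^2).
$$
It suffices to show that $p\le2\kappa tW_h(5A)$.

Assume $p>0$, and let $(Y,Y')$ have law $p^{-1}\Pi|_{B\times\mathcal Y}$. The law of $Y'$ is at most $2Q/p$. Use
$$
\|a+b\|^2\le\tfrac{25}{16}\|a\|^2+\tfrac{25}{9}\|b\|^2
$$
with $a=y-Y$ and $b=Y-Y'-\gamma$, and integrate over $\gamma\sim\Gamma$. This gives
$$
D_s(y;Q*\Gamma)\ge\frac p2\,\mathbb E\big[k_{4s/5}(y,Y)\,D_{3s/5}(Y-Y';\Gamma)\big].
$$
Apply Lemma A.3 at resolution $4h/5$, with $g_{4s/5}=-\log D_{3s/5}(Y-Y';\Gamma)$. The average of these weights over $s\in(0,h)$ is $-\log G_{3h/5}(Y-Y';\Gamma)$, which is at most $\log\kappa$ by (8). Also $W_{4h/5}(4A)=W_h(5A)$. Since $Y\in B$,
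$$
\log\frac1t\le\mathbb E[-\log G_h(Y;Q*\Gamma)]\le\log\frac2p+\log\kappa+\log W_h(5A).\qquad∎
$$

*Part (a).* The coverage statement is the order statistic argument of Wilks [31]. Write the calibration scores as $F^{-1}(U_i)$, where $F$ is their distribution function and the $U_i$ are independent uniform variables. A new score is smaller than $\widehat q=F^{-1}(U_{(\ell)})$ with conditional probability at most $U_{(\ell)}$. Moreover, $1-U_{(\ell)}\sim\operatorname{Beta}(n_2+1-\ell,\ell)$. The volume bound is (4) for the measure $\widehat P_x*\Gamma$.

*Part (b).* Put $\overline W=\mathbb EW_h(5A(X))$, which is positive and may be assumed finite. Let $t=\delta/(8\kappa\overline W)$. Apply Lemma A.4 at each $x$ and integrate:
$$
\mathbb P\big(\widehat G(X,Y)<t\big)\le(\alpha-\delta)+\frac\delta4+\frac\delta4=\alpha-\frac\delta2 .
$$
The event $\widehat q<t$ requires at least $\ell\ge(\alpha-\delta/4)n_2$ calibration scores below $t$. By Hoeffding's inequality [16], it has probability at most $e^{-n_2\delta^2/8}$. Outside this event, part (a) gives $W_h(\widehat C(x))\le1/t$ for all $x$. ∎

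### A.5 Proofs of Corollary 6, Proposition 7 and Corollary 8

*Corollary 6.* Let $U$ be the union of the cells $B$ with $\widehat P(B)<P(B)/2$. Sum the measures $P|_B\otimes\widehat P(\cdot\mid B)$ over the remaining cells of positive probability. The sum is admissible, so $\operatorname{err}(P|_A,\widehat P)\le P(U)$.

For a fixed union $U'$ of cells with $P(U')>\delta/4$, Chernoff's bound gives
$$
\mathbb P\big(\widehat P(U')<P(U')/2\big)\le e^{-n_1\delta/32}.
$$
There are at most $2^N$ such unions. Hence (9) fails with probability at most $2^Ne^{-n_1\delta/32}$, and Theorem 5(b) gives the volume bound.

By Theorem 5(a), the probability that $P(\widehat C)<1-\alpha$ is at most
$$
\mathbb P\big(\operatorname{Bin}(n_2,\alpha)\le\ell-1\big)\le e^{-n_2\delta^2/8}.\qquad∎
$$

*Proposition 7.* Draw $z_1,\dots,z_N$ independently and uniformly from $[0,L]$. Let $P$ put mass $1-\alpha-\delta$ at zero, mass $2\delta/N$ at each $z_i$, and mass $\alpha-\delta$ uniformly on $[0,L]$. Generate each observation by first drawing its component label.

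The expected number of observations taken from the atoms $z_i$ is $2\delta n\le N/16$. With probability at least $3/4$, the observed atoms among them therefore have total mass at most $\delta/2$. On this event, $P(\widetilde C)\ge1-\alpha$ requires $\widetilde C$ to receive mass at least $\delta/2$ from the unobserved atoms and the uniform component.

Given the labels, the sample and any randomization of the procedure, the unobserved atoms are still uniform on $[0,L]$. If $W_h(\widetilde C)\le M$, then (1) bounds the Lebesgue measure of $\widetilde C$ by $\sqrt{2\pi}\,hM$. The conditional mean of the mass in question is then at most $\sqrt{2\pi}\,hM/L$. By Markov's inequality,
$$
\frac34\le\mathbb P\big(W_h(\widetilde C)>M\big)+\frac14+\frac{2\sqrt{2\pi}\,hM}{\delta L},
$$
where the probability also averages over $z_1,\dots,z_N$. Choose $L$ so that the last term is at most $1/4$. Some realization of the atoms then has the stated property. ∎

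*Corollary 8.* The set $\Delta_\rho$ is compact, and $\exp(20w(\Delta_\rho)/(3h))\le e^{2/3}<2$. Hence $\Gamma$ exists. Coverage follows from Theorem 5(a).

Stone's theorem [35] states that, for every law of $X$ in $\mathbb R^p$ and every bounded measurable $f$,
$$
\mathbb E\Big|\int f\,d\widehat P_X-\int f\,dP_X\Big|\to0\qquad\text{when }k\to\infty\text{ and }k/n_1\to0 .
$$
Apply it to a countable dense subset of the continuous functions on $K$. It follows that the Prokhorov distance $\pi_X$ between $\widehat P_X$ and $P_X$ tends to zero in probability.

By Strassen's theorem ([8], [10, Section 11.6]), two laws on $K$ at Prokhorov distance $\pi$ have a coupling whose coordinates are more than $\pi$ apart with probability at most $\pi$. Thus
$$
\operatorname{err}(P_X,\widehat P_X)\le\pi_X+\mathbf 1\{\pi_X>\rho\}.
$$
The expectation of the right side tends to zero. By Markov's inequality, (9) holds with probability tending to one over the training part. Finally, $\ell\ge(\alpha-\delta/4)n_2$ once $n_2\ge4/\delta$. Apply Theorem 5(b) with $\kappa=2$. ∎
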